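# When Optimal Prices Fall on Average: Controlled Information Fusion with Risk-Averse Social Sensors and Binary Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a controller that prices a service of unknown quality for a sequence of Bayesian social sensors, each with a binary private observation. For two quality levels, and an affine reservation price derived from Conditional Value-at-Risk (CVaR), Bhatt and Krishnamurthy showed that the optimal price sequence is a super-martingale. We extend this result to arbitrary quality distributions on $[0,1]$ and to distortion risk measures.

Suppose that any increase in quality multiplies the probability of a favourable observation by at least $\ell\ge1$. For a continuous risk-averse distortion that is strictly increasing where positive, the optimal price is a super-martingale in all such models *if and only if* the distortion satisfies an explicit chord inequality. We obtain exact risk-aversion thresholds for proportional-odds, Gini, mean–CVaR and expectile sensors. The exact CVaR reservation price at level $\alpha<1$ violates the inequality. For it we bound the expected price increase, and the bound is best possible when $\alpha\ell\le1$.

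## I. INTRODUCTION

The prices offered to a network of social sensors are shaped by three effects:

i.) Each action can reveal private information to later sensors.

ii.) A price that reveals this information is set by a sensor with a favourable observation, who is more optimistic than the public.

iii.) A risk-averse sensor deducts a risk premium, which shrinks on average as information accumulates.

The second effect lowers prices over time and the third raises them. This paper determines when the second prevails.

[1], [2] study monopoly pricing with risk-neutral social learning. [2] solves the model with two quality levels and symmetric binary observations, where the optimal price is a super-martingale. [3, Theorem 5] extends that conclusion to asymmetric binary observations and CVaR sensors, again with two quality levels. Its reservation price is $1-\eta(\text{low})/\alpha$, where $\eta$ is the private belief. [4], [5] give sub-martingale counterparts for incentive payments in two-state models.

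[6] proves that a Bayesian expects information to lower the posterior mean of a more optimistic Bayesian. This is effect (ii) for risk-neutral sensors, and Lemma 9 below is a form of that result. Effect (iii) is related to the time inconsistency of distortion risk measures studied in [7]. [8] identifies the proportional-odds distortion as the greatest comonotone lower bound for an expectile. That distortion is extremal here for a different reason.

We make three contributions, all for binary observations:

1. We give a necessary and sufficient condition on a risk-averse distortion for optimal prices to be super-martingales in all models with a given $\ell$. The condition does not depend on the number of quality levels. Its sufficiency part contains the theorem of [3].
2. We compute exact thresholds for four families of coherent risk measures. Under a continuity assumption, we also identify the most risk-averse law-invariant coherent risk measure with the property.
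3. The exact CVaR reservation price is the *positive part* of the formula in [3]. We show that the theorem of [3] fails for the exact price, and we prove replacements for it.

### Organization and Main Results

Sec. II specifies the model and the controller's objective.

Sec. III reduces the pricing problem to three controls.

Sec. IV states the main result, Theorem 2, and its consequences. It also shows that the conclusion can fail with three observation values. All proofs are in the appendix.

## II. SOCIAL LEARNING MODEL AND CONTROLLER OBJECTIVE

The quality $x$ is drawn once from a prior $\pi_0$ on a Borel set $\mathcal X\subseteq[0,1]$. Sensors act in the order $k=0,1,2,\dots$. We write $\pi(f)=\int f\,d\pi$. For a bounded positive function $g$, the belief $\pi^g$ has density $g/\pi(g)$ with respect to $\pi$. The map
$$T_r(q)=\frac{rq}{rq+1-q},\qquad r>0,$$
multiplies the odds of $q\in[0,1]$ by $r$. It is concave for $r\ge1$ and strictly convex for $r<1$, and $T_r\circ T_{r'}=T_{rr'}$.

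### A. Social Learning Model and Pricing Protocol

1. *Private observation.* Given $x$, the observations $y_k\in\{1,2\}$ are independent, with $\mathbb P(y_k=2\mid x)=\theta(x)\in(0,1)$.

2. *Private belief.* At public belief $\pi$, the observation $y=2$ has probability $m(\pi)=\pi(\theta)$ and leads to $\pi^+=\pi^\theta$. The observation $y=1$ leads to $\pi^-=\pi^{1-\theta}$. Note that $(\pi^+)^-=(\pi^-)^+$.

3. *Sensor's action.* Using the service at price $u$ costs $u-x$, and refusing costs $0$. A sensor with a translation-invariant risk measure $\varrho$ and private belief $\eta$ therefore uses the service exactly when $u\le W(\eta):=-\varrho(-x)$. Ties are resolved in favour of use. The *reservation price* $W$ is assumed bounded and monotone under first-order stochastic dominance. Put
$$u^H(\pi)=W(\pi^+),\qquad u^L(\pi)=W(\pi^-).$$
A price *separates* if $u^L(\pi)<u\le u^H(\pi)$.

4. *Controller reward.* Let $\beta\in(0,1)$ be the cost of service. A *self-interested* controller earns $u-\beta$ when the service is used. An *altruistic* controller earns $u-\beta$ when the price separates, as in [3, Lemma 9]. Otherwise the reward is zero.

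5. *Public belief.* Prices and actions are public. Let $\mathcal F_k$ be the history before sensor $k$ acts, and let $\pi_k$ be the law of $x$ given $\mathcal F_k$. After a separating price, $\pi_{k+1}$ is $\pi_k^+$ or $\pi_k^-$ according to $y_k$. After any other price, $\pi_{k+1}=\pi_k$.

A *distortion* is a continuous non-decreasing function $h:[0,1]\to\mathbb R$. It defines the reservation price
$$W_h(\eta)=\int_0^1h\big(\eta(x>z)\big)\,dz. \tag{1}$$
The identity gives the mean. CVaR at level $\alpha$ corresponds to
$$h_\alpha(q)=(q-\bar\alpha)^+/\alpha,\qquad\bar\alpha=1-\alpha.$$
On $\mathcal X=\{0,1\}$ we have $W_h(\eta)=h(\eta(\{1\}))$. The prices of [3] are thus those of the affine distortion $(q-\bar\alpha)/\alpha$.

### B. Controlled Fusion Objective

The controller chooses real prices $u_k$ to maximize $\mathbb E\sum_{k\ge0}\rho^kr_k$, where $r_k$ is the reward at time $k$ and $\rho\in[0,1)$. We denote the value function by $V$.

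## III. STRUCTURE OF THE OPTIMAL PRICING POLICY

*Assumptions.* Fix $\ell\ge1$.

**(A$_\ell$)** $\theta(x')\ge\ell\,\theta(x)$ whenever $x'>x$ in $\mathcal X$.

**(R)** The distortion is risk-averse: $h(0)=0$, $h(1)=1$, $h(q)\le q$, and $h$ is strictly increasing on $\{h>0\}$.

(A$_1$) is the total positivity assumption of [3], and it allows a continuum of qualities. For $\ell>1$, (A$_\ell$) requires discrete quality levels but does not bound their number. (R) holds for every convex distortion with $h(0)=0$ and $h(1)=1$. It is assumed only where stated.

**Theorem 1.** *Under (A$_\ell$), $u^L\le u^H$, and it suffices to use three controls: cut off the service, herd at the price $u^L(\pi)$, or separate at the price $u^H(\pi)$. The value function satisfies*
$$V(\pi)=\max\Big\{0,\ \frac{u^L(\pi)-\beta}{1-\rho},\ R(\pi)+\rho\big[m(\pi)V(\pi^+)+(1-m(\pi))V(\pi^-)\big]\Big\}. \tag{2}$$
*Here $R=(u^H-\beta)m$ for the self-interested controller. For the altruistic controller, $R=u^H-\beta$ and the second entry is omitted. The third entry is omitted when $u^L(\pi)=u^H(\pi)$. Any stationary choice of a maximizing control is optimal.*

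*Discussion.* "Optimal policy" will mean such a stationary choice. A cut-off is implemented by any price $u^H+\epsilon$. As in [3], we let $\epsilon\to0$ and record that price as $u^H$. If $0\le W\le1$, all recorded prices lie in $[0,1]$.

We make no assumption on the shape of the three control regions. Even with two quality levels, the learning region can be disconnected [2].

## IV. PROPERTIES OF THE OPTIMAL PRICE SEQUENCE

Call $W$ **$\ell$-admissible** if $\mathbb E[u_{k+1}\mid\mathcal F_k]\le u_k$ for all $k$, in every model satisfying (A$_\ell$). This means every $\mathcal X,\pi_0,\theta,\beta,\rho$, both controllers, and every optimal policy.

Let $\Delta_\ell$ be the set of triples $0<s<q<t<1$ with $t\ge T_\ell(q)$. The decisive condition is
$$\frac{h(t)-h(s)}{t-s}\le\Big(1+\frac{(t-q)^2}{t(1-t)}\Big)\frac{h(q)-h(s)}{q-s}\qquad\text{for all }(s,q,t)\in\Delta_\ell. \tag{C$_\ell$}$$

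**Theorem 2.** *Let $h$ be a distortion and $\ell\ge1$.*

*i.) If (C$_\ell$) holds, then $W_h$ is $\ell$-admissible.*

*ii.) Suppose that $h$ satisfies (R) and (C$_\ell$) fails. Then there are a prior and a likelihood on $\{0,1\}$, satisfying (A$_\ell$), with the following property. For every $\beta\in(0,1)$ and all $\rho$ sufficiently close to $1$, every optimal policy of either controller has $\mathbb E u_1>u_0$.*

*Hence, under (R), $W_h$ is $\ell$-admissible if and only if (C$_\ell$) holds.*

*Discussion.* The ratio of the two chord slopes measures effect (iii). The term $(t-q)^2/(t(1-t))$ is a $\chi^2$-divergence between successive beliefs of an optimistic sensor, and it measures effect (ii).

Every concave distortion satisfies (C$_1$). Taking $h$ affine and $\mathcal X=\{0,1\}$ recovers [3, Theorem 5]. Strictly convex distortions can also qualify, as the next result shows.

**Corollary 3.**

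*i.) (Proportional odds.) For $\kappa,\ell\ge1$, $W_{T_{1/\kappa}}$ is $\ell$-admissible if and only if $\kappa\le\ell$.*

*ii.) (Gini.) Let $\ell>1$, $\lambda\in[0,1]$ and $h(q)=(1-\lambda)q+\lambda q^2$. Then $W_h$ is $\ell$-admissible if and only if $\lambda\le(\ell-1)/(2\ell-1)$.*

*iii.) (Mean–CVaR.) Let $\ell>1$, $\alpha\in(0,1)$, $\lambda\in[0,1)$ and $h(q)=(1-\lambda)q+\lambda h_\alpha(q)$. Then $W_h$ is $\ell$-admissible if and only if*
$$\frac{\lambda}{\alpha(1-\lambda)}\le\Lambda:=\min_{\bar\alpha<t\le T_\ell(\bar\alpha)}\frac{(\ell-1)^3\,t^2(1-t)^2}{(t-\bar\alpha)\,(\ell-(\ell-1)t)^3}.$$

We next go beyond distortions. Consider $W=\inf_{h\in\mathcal H}W_h$, where $\mathcal H$ is a non-empty family of convex distortions with $h(0)=0$ and $h(1)=1$. This is Kusuoka's representation of law-invariant coherent risk measures [9]. Call $W$ *regular coherent* if it has this form and $\varphi=\inf_{h\in\mathcal H}h$ is continuous.

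**Theorem 4.** *Let $\ell\ge1$.*

*i.) A regular coherent $W$ is $\ell$-admissible if every $h\in\mathcal H$ satisfies (C$_\ell$).*

*ii.) Every $\ell$-admissible regular coherent $W$ satisfies $W\ge W_{T_{1/\ell}}$. Thus $W_{T_{1/\ell}}$ is the most risk-averse such reservation price, and the mean is the only one for $\ell=1$.*

*iii.) For $\kappa\ge1$, let $W(\eta)$ be the expectile, that is, the solution $v$ of $\eta((x-v)^+)=\kappa\,\eta((v-x)^+)$. Then $W$ is $\ell$-admissible if and only if $\kappa\le\ell$.*

Exact CVaR with $\alpha<1$ is not $\ell$-admissible for any $\ell$. The following theorem describes what remains true.

**Theorem 5.** *Let $\alpha\in(0,1)$ and $W=W_{h_\alpha}$. Assume (A$_\ell$), and consider an optimal policy of either controller.*

*i.) If $\mathcal X=\{0,1\}$, then $\mathbb E[u_{k+1}\mid\mathcal F_k]\le u_k$ whenever $u=u_k$ satisfies*
$$(\ell-1)\,\alpha u\,(\bar\alpha+\alpha u)\ge\bar\alpha. \tag{3}$$
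*If $u\in(0,1)$ violates (3), some model on $\{0,1\}$ satisfying (A$_\ell$) has $u_0=u<\mathbb Eu_1$ for all $\beta<u$ and all $\rho$.*

*ii.) For any $\mathcal X$ and all $j\ge k$,*
$$\mathbb E[u_j\mid\mathcal F_k]\le u_k+\gamma(1-u_k),\qquad\gamma=\frac{\bar\alpha}{\bar\alpha+\min\{\alpha\ell,1\}}. \tag{4}$$
*If $\alpha\ell\le1$, the supremum of $\mathbb Eu_j$ over all $j$ and all models satisfying (A$_\ell$) with $u_0=u\in(0,1)$ equals $u+\gamma(1-u)$.*

*Discussion.* The failure occurs in the numerical example of [3], where $\theta(0)=0.3$, $\theta(1)=0.7$ and $\alpha=0.3$. Take $\pi_0(\{1\})=0.6$, any $\beta<7/27$ and any $\rho$. At $\pi_0$ and $\pi_0^+$, the herding price is $0$ and separation is profitable, so the controller separates. Hence
$$u_0=\tfrac7{27}<0.26,\qquad\mathbb Eu_1=0.54\cdot\tfrac7{11}>0.34.$$
After a refusal, the affine formula records the cut-off price as $-1/3$. A CVaR sensor would accept that price, since the quality is never negative. The true cut-off price is $0$.

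Finally, the restriction to binary observations cannot simply be dropped.

**Proposition 6.** *There is a model with two quality levels, risk-neutral sensors and three totally positive observation values in which the self-interested controller has $\mathbb Eu_1>u_0$ for all $\beta,\rho\le0.02$.*

## APPENDIX

We use Chebyshev's association inequality: if $f$ and $g$ are bounded and non-decreasing and $g>0$, then $\pi^g(f)\ge\pi(f)$. The inequality is reversed when $g$ is non-increasing. In particular, $\pi^+$ dominates $\pi$, and $\pi$ dominates $\pi^-$.

In a model on $\{0,1\}$ we identify $\pi$ with $p=\pi(\{1\})$. Then $\pi^+=T_r(p)$ and $\pi^-=T_d(p)$, where
$$r=\frac{\theta(1)}{\theta(0)},\qquad d=\frac{1-\theta(1)}{1-\theta(0)}.$$

Define the drift of the separating price by
$$D(\pi)=m(\pi)\,u^H(\pi^+)+(1-m(\pi))\,u^H(\pi^-)-u^H(\pi),$$
and put
$$\chi=\frac{(t-q)^2}{t(1-t)},\qquad M(s,q,t)=\frac{q-s}{(t-s)(1+\chi)}.$$
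With this notation, (C$_\ell$) reads
$$M\,h(t)+(1-M)\,h(s)\le h(q)\qquad\text{on }\Delta_\ell. \tag{5}$$

**Lemma 7.** *Under an optimal policy, $\mathbb E[u_{k+1}\mid\mathcal F_k]\le u_k+D(\pi_k)$ if the controller separates at time $k$. Otherwise the price is constant from time $k$ on.*

*Proof.* Under separation, $u_k=u^H(\pi_k)$, while $u_{k+1}\le u^H(\pi_{k+1})$ for every control. Under the other two controls the belief is frozen, and the policy is stationary. ∎

The next lemma is the main step. It shows that two quality levels are the worst case.

**Lemma 8.** *Assume (A$_\ell$). Let $\nu=\pi^+$, $U=\{x>z\}$ and $(s,q,t)=(\nu^-(U),\nu(U),\nu^+(U))$. Then either $s=q=t$, or*
$$(s,q,t)\in\Delta_\ell\quad\text{and}\quad m(\pi)\le M(s,q,t).$$
*Conversely, every triple in $\Delta_\ell$ arises, with $m(\pi)=M(s,q,t)$, from a model on $\{0,1\}$ that satisfies (A$_\ell$) and has $\theta(1)>\theta(0)$.*

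*Proof.* If $q\in\{0,1\}$, then $s=q=t$. Otherwise let $a$ and $b$ be the conditional $\nu$-means of $\theta$ on $U$ and on its complement. By (A$_\ell$), $a\ge\ell b$. Put $n=\nu(\theta)=qa+(1-q)b$. Bayes' rule gives
$$t=\frac{qa}{n}=T_{a/b}(q),\qquad1-t=\frac{(1-q)b}{n},\qquad s=\frac{q(1-a)}{1-n}.$$
If $a=b$, the three numbers coincide. If $a>b$, the triple lies in $\Delta_\ell$, and $q=nt+(1-n)s$ gives $n=(q-s)/(t-s)$.

Since $\nu=\pi^\theta$, we have $\nu(1/\theta)=1/m(\pi)$. Jensen's inequality on $U$ and on its complement yields
$$\frac{n}{m(\pi)}\ge n\Big(\frac qa+\frac{1-q}b\Big)=\frac{q^2}t+\frac{(1-q)^2}{1-t}=1+\chi. \tag{6}$$
This is $m(\pi)\le M$.

Conversely, given a triple in $\Delta_\ell$, set
$$n=\frac{q-s}{t-s},\qquad\theta(1)=\frac{nt}{q},\qquad\theta(0)=\frac{n(1-t)}{1-q}.$$
Both likelihoods lie in $(0,1)$, because $1-\theta(1)=(1-n)s/q$ and $1-\theta(0)=(1-n)(1-s)/(1-q)$. Their ratio $r$ satisfies $T_r(q)=t$, so $r\ge\ell$ and $r>1$. The prior $T_{1/r}(q)$ produces the given triple with $U=\{1\}$. Equality holds in (6), since $\theta$ is constant on $U$ and on its complement. ∎

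**Lemma 9** (cf. [6, Theorem 1]). *Let $g$ be bounded, positive and non-decreasing, and let $e_g(\pi)$ be the mean of $\pi^g$. Under (A$_1$),*
$$m(\pi)e_g(\pi^+)+(1-m(\pi))e_g(\pi^-)\le e_g(\pi).$$

*Proof.* Put $\nu=\pi^g$ and $n=\nu(\theta)$. Since $(\pi^\pm)^g=\nu^\pm$, we have $e_g(\pi)=ne_g(\pi^+)+(1-n)e_g(\pi^-)$. The association inequality gives $n\ge m(\pi)$ and $e_g(\pi^+)\ge e_g(\pi^-)$. ∎

**Lemma 10.** *Let $\mathcal X=\{0,1\}$, $\theta(1)>\theta(0)$ and $W=W_h$, where $h$ satisfies (R). Let $p\in(0,1)$ have $u^H(p)>0$. Suppose that $u^L(p)=0$, or that $h>0$ on $(0,1]$. Then, for each $\beta\in(0,1)$ and all $\rho$ close to $1$, separation is the only optimal control at $p$ for either controller.*

*Proof.* By (R), separation is available at every belief in $(0,1)$ at which $u^H>0$. Choose $\bar p\in(p,1)$ with $u^H(\bar p)>\beta$, and $N$ with $p_N:=T_{r^N}(p)>\bar p$.

Consider the following plan. Separate for $N$ periods, cutting off at any refusal. Afterwards, separate as long as the belief is at least $\bar p$, and then cut off.

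The first $N$ periods lose at most $N$. Each later active period has conditional expected reward at least $\theta(0)(u^H(\bar p)-\beta)>0$. The public probability of low quality is a non-negative martingale. By the maximal inequality, the plan remains active forever with probability at least
$$\theta(0)^N\Big(1-\frac{1-p_N}{1-\bar p}\Big)>0.$$
Hence $V(p)\to\infty$ as $\rho\to1$. This excludes cut-off, and it excludes herding if $u^L(p)=0$.

Now let $h>0$ on $(0,1]$, so that separation is always available. The belief $P_n$ after $n$ separations converges to $x$ almost surely, by the strong law of large numbers. Therefore
$$\mathbb E\,u^L(P_n)\to p>T_d(p)\ge u^L(p).$$
Fix $n$ with $\delta:=\mathbb E\,u^L(P_n)-u^L(p)>0$. Separating $n$ times and then herding beats immediate herding by at least $-2n+\rho^n\delta/(1-\rho)$. This is positive for $\rho$ close to $1$. ∎

***Proof of Theorem 1.*** Monotonicity of $W$ gives $u^L\le u^H$. The belief transition is constant on each of the ranges $u\le u^L$, $u^L<u\le u^H$ and $u>u^H$. On each of the first two, the right endpoint maximizes the reward. For the altruistic controller, the first range is equivalent to cut-off.

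We are left with a discounted Markov decision process with countably many reachable beliefs, finitely many controls and bounded rewards. Its value solves Bellman's equation, and any stationary maximizer is optimal [10, Sec. 6.2]. The cut-off and herding entries of that equation are $\rho V(\pi)$ and $u^L-\beta+\rho V(\pi)$. They are at most $V(\pi)$ exactly when $0$ and $(u^L-\beta)/(1-\rho)$ respectively are, with the same cases of equality. This gives (2). ∎

***Proof of Theorem 2.***

i.) Let $(s_z,q_z,t_z)$ be the triple of Lemma 8, and write $m=m(\pi)$. By (1) and $(\pi^-)^+=(\pi^+)^-$,
$$D(\pi)=\int_0^1\big[m\,h(t_z)+(1-m)\,h(s_z)-h(q_z)\big]\,dz. \tag{7}$$
If $s_z=q_z=t_z$, the integrand is zero. Otherwise $m\le M(s_z,q_z,t_z)$ and $h(t_z)\ge h(s_z)$, so the integrand is non-positive by (5). Thus $D\le0$ at every belief, and Lemma 7 applies.

Together with the converse in Lemma 8, this also shows that
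$$\text{(C}_\ell\text{) holds}\iff D\le0\text{ in all models on }\{0,1\}\text{ satisfying (A}_\ell). \tag{8}$$

ii.) First let $h>0$ on $(0,1]$. Realize a triple that violates (5) by Lemma 8, so that $D(\pi_0)>0$. For $\rho$ close to $1$, Lemma 10 shows that the controller separates at $\pi_0$, $\pi_0^+$ and $\pi_0^-$. Hence $\mathbb Eu_1-u_0=D(\pi_0)>0$.

Otherwise the largest zero $q_0$ of $h$ lies in $(0,1)$. Fix $s\in(0,q_0)$ and $t\in(T_\ell(q_0),1)$. For $q>q_0$ close to $q_0$, continuity gives
$$(s,q,t)\in\Delta_\ell,\qquad M(s,q,t)\,h(t)>h(q)>0.$$
Realize this triple by Lemma 8. Then $0\le u^L(\pi_0)\le u^L(\pi_0^+)=h(s)=0$, while $u^H(\pi_0)=h(q)$ and $u^H(\pi_0^+)=h(t)$ are positive. By Lemma 10, the controller separates at both beliefs when $\rho$ is close to $1$. All prices are non-negative, so $\mathbb Eu_1\ge Mh(t)>h(q)=u_0$. ∎

***Proof of Corollary 3.*** All three families satisfy (R), so it suffices to decide (C$_\ell$).

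i.) On $\{0,1\}$ we have $u^H(p)=T_{r/\kappa}(p)$, and the public belief is a martingale. If $\kappa\le\ell$, this function is concave for every $r\ge\ell$, so $D\le0$. If $\kappa>\ell$, it is strictly convex for $r\in(\ell,\kappa)$, so $D>0$ on $(0,1)$. Now use (8).

For the other two parts, note that $q\le T_{1/\ell}(t)$ is equivalent to
$$\frac{t-q}{t(1-t)}\ge\frac{\ell-1}{\ell-(\ell-1)t}, \tag{9}$$
with equality when $t=T_\ell(q)$.

ii.) The chord slope of $h$ on $[s,t]$ is $1-\lambda+\lambda(s+t)$. Hence (C$_\ell$) becomes
$$\lambda\le\frac{t-q}{t(1-t)}\big(1-\lambda+\lambda(s+q)\big)\qquad\text{on }\Delta_\ell.$$
By (9), the right side is at least $(1-\lambda)(\ell-1)/\ell$. It tends to this value when $t=T_\ell(q)$ and $q\downarrow0$. Rearranging gives the threshold.

iii.) Up to a positive factor, $h(q)=q+cK(q)$, where $c=\lambda/(\alpha(1-\lambda))$ and $K(q)=(q-\bar\alpha)^+$. So (C$_\ell$) says that $cG\le\chi$ on $\Delta_\ell$, where
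$$G=\frac{K(t)-K(s)}{t-s}-(1+\chi)\frac{K(q)-K(s)}{q-s}.$$
We have $G\le0$ unless $s<\bar\alpha<t$, which we now assume.

Suppose $q\le\bar\alpha$. Then $G=(t-\bar\alpha)/(t-s)$, and $cG\le\chi$ for all $s<q$ if and only if
$$c\le\Phi(q,t):=\frac{(t-q)^3}{t(1-t)(t-\bar\alpha)}.$$
The function $\Phi$ decreases in $q$, and the largest allowed $q$ is $\min\{\bar\alpha,T_{1/\ell}(t)\}$.

- For $t\le T_\ell(\bar\alpha)$, equality in (9) turns $\Phi(T_{1/\ell}(t),t)$ into the expression defining $\Lambda$.
- For $t\ge T_\ell(\bar\alpha)$, the function $\Phi(\bar\alpha,t)=(1-\bar\alpha/t)(t-\bar\alpha)/(1-t)$ increases in $t$.

The triples with $q\le\bar\alpha$ therefore impose exactly the condition $c\le\Lambda$.

Suppose $q>\bar\alpha$, so that $t>T_\ell(\bar\alpha)$. Then
$$G\le\frac{t-\bar\alpha}{t-s}-\frac{q-\bar\alpha}{q-s}=\frac{(\bar\alpha-s)(t-q)}{(q-s)(t-s)}\le\frac{t-q}{t-\bar\alpha}.$$
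By (9),
$$\chi\,\frac{t-\bar\alpha}{t-q}\ge\frac{(\ell-1)(t-\bar\alpha)}{\ell-(\ell-1)t}.$$
The right side increases in $t$, and at $t=T_\ell(\bar\alpha)$ it equals $\Phi(\bar\alpha,T_\ell(\bar\alpha))\ge\Lambda$. So $c\le\Lambda$ implies $cG\le\chi$ for these triples too. ∎

***Proof of Theorem 4.***

i.) For each $h\in\mathcal H$, the proof of Theorem 2(i) gives
$$m(\pi)u^H(\pi^+)+(1-m(\pi))u^H(\pi^-)\le m(\pi)W_h((\pi^+)^+)+(1-m(\pi))W_h((\pi^-)^+)\le W_h(\pi^+).$$
Taking the infimum over $h$ gives $D\le0$, and Lemma 7 applies.

ii.) On $\{0,1\}$ we have $W=W_\varphi$. For each $h\in\mathcal H$, the ratio $h(q)/q$ is non-decreasing and at most $1$. The same then holds for $\varphi$, so $\varphi$ satisfies (R). By Theorem 2(ii), $\varphi$ satisfies (C$_\ell$).

Take a model on $\{0,1\}$ with $r>\ell$ and prior $p\in(0,1)$. Let $P_n$ be the posterior given $n$ observations. By (8), $\varphi(T_r(P_n))$ is a bounded super-martingale, and it converges to $x$ almost surely. Hence $\varphi(T_r(p))\ge p$.

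Letting $r\downarrow\ell$ gives $\varphi\ge T_{1/\ell}$. Thus every $h\in\mathcal H$ dominates $T_{1/\ell}$, and $W\ge W_{T_{1/\ell}}$. The lower bound is itself $\ell$-admissible, by Corollary 3(i). For $\ell=1$ it is the mean, and $h(q)\le q$ gives the reverse inequality.

iii.) We use the known dual representation of the expectile [8], which can be checked directly. Let $w_z(x)=\kappa$ for $x\le z$ and $w_z(x)=1$ for $x>z$. With $v=W(\eta)$,
$$w_z(x)(x-v)\ge(x-v)^+-\kappa(v-x)^+,$$
with equality for $z=v$. Integration shows that $W(\eta)$ is the minimum over $z$ of the mean of $\eta^{w_z}$. Therefore $u^H(\pi)=\min_ze_{\theta w_z}(\pi)$.

If $\kappa\le\ell$, then (A$_\ell$) makes every $\theta w_z$ non-decreasing on $\mathcal X$. Lemma 9 and the argument of part (i) give $D\le0$.

On $\{0,1\}$ the expectile equals $W_{T_{1/\kappa}}$. If $\kappa>\ell$, this distortion violates (C$_\ell$), and Theorem 2(ii) supplies a counterexample. ∎

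***Proof of Theorem 5.***

i.) By Lemma 7 we may suppose that the controller separates, so $u=u^H(\pi_k)>0$. The triple of Lemma 8 then has $q=\bar\alpha+\alpha u$, and we must verify (5) for it.

If $s\ge\bar\alpha$, then $h_\alpha$ is affine on $[s,t]$ and (5) holds. If $s<\bar\alpha$, then (5) reads
$$\frac{q-s}{t-s}(t-\bar\alpha)\le(1+\chi)(q-\bar\alpha).$$
The left side decreases in $s$. So the inequality holds for all $s\in(0,\bar\alpha)$ if and only if it holds at $s=0$, where it simplifies to
$$\bar\alpha(1-q)\le q(t-q).$$
This holds for all $t\ge T_\ell(q)$ if and only if $(\ell-1)q(q-\bar\alpha)\ge\bar\alpha$, which is (3).

If (3) fails, choose $t$ slightly above $T_\ell(q)$ and $s<\bar\alpha$ small, so that (5) fails. Realize the triple by Lemma 8. At $\pi_0$ and $\pi_0^+$ we have $u^L=0$ and $u^H\ge u>\beta$. Since $V\ge0$, separation is the only maximizer in (2) at both beliefs, for every $\rho$. Hence $\mathbb Eu_1\ge Mh_\alpha(t)>u=u_0$.

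ii.) Put $\kappa=\min\{\ell,1/\alpha\}$ and $f=T_{1/\kappa}$, so that $f(\bar\alpha)=\gamma$. Then
$$h_\alpha\le T_\alpha\le f\le\gamma+(1-\gamma)h_\alpha. \tag{10}$$
The first inequality follows from $1-T_\alpha(q)\le(1-q)/\alpha$. The last follows from monotonicity of $f$ on $[0,\bar\alpha]$ and convexity on $[\bar\alpha,1]$.

Since $\kappa\le\ell$, the distortion $f$ satisfies (C$_\ell$). In each period the public belief is either updated by the observation or frozen. So (7), applied to $f$, shows that $Z_j=W_f(\pi_j^+)$ is a super-martingale under the policy being used. If the controller separates at time $k$, then (10) gives
$$\mathbb E[u_j\mid\mathcal F_k]\le\mathbb E[Z_j\mid\mathcal F_k]\le Z_k\le\gamma+(1-\gamma)u_k.$$
Otherwise $u_j=u_k$. This proves (4).

For sharpness, let $\alpha\ell\le1$ and $0<\beta<u<1$. Choose $q$ slightly above $\bar\alpha$, and define $x_0\in(0,u)$ by $x_0+(1-x_0)h_\alpha(q)=u$. For $r>\ell$, take
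$$\mathcal X=\{x_0,1\},\qquad\theta(1)=1-\epsilon,\qquad\theta(x_0)=\frac{1-\epsilon}{r},\qquad\pi_0(\{1\})=p=T_{1/r}(q).$$
Then $u^H(\pi_0)=u$, and every price is at least $x_0$.

Fix $N$. For small $\epsilon$, we have $u^L=x_0$ at each of the beliefs reached by $0,1,\dots,N$ consecutive purchases. At these beliefs $u^H\ge u>\beta$, so separation beats cut-off.

Herding at one of these beliefs yields $(x_0-\beta)/(1-\rho)$. The self-interested controller could instead separate until a refusal occurs or $u^L$ exceeds $x_0$, and then herd. This takes a bounded number of periods. The final price is never below $x_0$ and exceeds it with positive probability. For $\rho$ close to $1$, this plan is therefore strictly better than herding at once.

Both controllers thus separate at all $N+1$ beliefs, so $u_0=u$ and
$$\mathbb Eu_N\ge x_0+(1-x_0)\,p\,(1-\epsilon)^N\,h_\alpha\big(T_{r^N}(q)\big).$$
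Let $\epsilon\to0$, then $N\to\infty$, and then $q\downarrow\bar\alpha$ and $r\downarrow\ell$. The right side tends to $u+(1-u)T_{1/\ell}(\bar\alpha)=u+\gamma(1-u)$. ∎

***Proof of Proposition 6.*** Let the observation probabilities be $(0.10,\,0.89,\,0.01)$ for $x=0$ and $(0.01,\,0.80,\,0.19)$ for $x=1$. The likelihood ratios $1/10$, $80/89$, $19$ are increasing. Take the prior $1/2$.

As in Theorem 1, the candidate prices at belief $p$ are $T_{1/10}(p)$, $T_{80/89}(p)$ and $T_{19}(p)$, together with cut-off. For $p\le0.6$, their one-period expected revenues are respectively less than $p/4$, more than $0.8p$, and equal to $0.19p$.

For $p\in[1/11,0.6]$, the middle price therefore leads every alternative by more than $0.05$. The cost of service and the continuation values reduce this lead by at most $\beta+\rho/(1-\rho)<0.05$. So the middle price is uniquely optimal on this interval.

From $p=1/2$, the belief moves to $11/21$ with probability $0.945$ and to $1/11$ otherwise. Both values lie in the interval. Hence
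$$\mathbb Eu_1=0.945\cdot\frac{88}{177}+0.055\cdot\frac8{97}>0.474>\frac{80}{169}=u_0.\qquad∎$$
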